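# Cost-Aware Learning on the Line and in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how cheaply a sum of convex Lipschitz functions can be minimized when each component has its own query cost. Mohri et al. (2026) gave an algorithm and a lower bound on an interval, and left a gap between them. For components with a common Lipschitz constant, we determine the minimax cost on an interval for every cost vector and every accuracy, up to universal constants in cost and accuracy. At high accuracy, the answer depends on the ranks of the costs: if $c_1\ge\dots\ge c_n$, each bit of accuracy costs $\Theta\big(\sum_j c_j/\log(j+1)\big)$. The upper bound needs no smoothness, while the lower bound holds for smooth, well-conditioned components and all randomized algorithms. We also show that this discount disappears in the plane, where each bit costs $\Theta(\sum_j c_j)$.

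## 1 Introduction

The complexity of finite-sum optimization is usually stated as a number of queries. Mohri et al. (2026) instead charge $c_i$ for a query to component $i$. If that component is $G_i$-Lipschitz, their Cost-Aware SGD samples it with probability proportional to $G_i/\sqrt{c_i}$. They also prove a lower bound on $[-1,1]$, for a common Lipschitz constant $G$ and $n\ge G^2/\epsilon^2$. It counts only a subset of the components whose costs are sufficiently uniform, and they pose closing the gap as an open problem.

We solve this problem on the domain of their lower bound, with no restriction on the costs or on $n$. The minimax cost has two terms. The first is the cost of estimating a sum, and it extends their square-root rule. The second is the cost of locating the minimizer. It is governed by
$$\mathcal R=\sum_{j=1}^n\frac{c_j}{\log_2(j+1)},\qquad c_1\ge\dots\ge c_n .$$
Roughly, the $j$-th most expensive component must be consulted once for every $\log j$ bits of accuracy. These requirements can all be imposed by one distribution of instances, and one algorithm matches their total cost.

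We make three contributions.

1. **Cost-Aware Bisection (§4.1).** We give a randomized algorithm on the line that pays $O(\mathcal R)$ per bit, for arbitrary convex Lipschitz components.
2. **A matching lower bound (§4.3).** We show that both terms of its cost are necessary.
3. **A separation between one and two dimensions (§5).** In the plane, each bit costs a constant fraction of a full pass over the components.

## 2 Related Work

**Sampling with costs.** Besides Mohri et al. (2026), Chen et al. (2023) study SGD with unequal sampling costs. The square-root allocation, and the practice of observing some strata completely, are classical in survey sampling (Cochran, 1977). Our first term combines these ideas with the subset selection of Mohri et al. Its lower bound refines their two-hypothesis argument.

**Finite-sum complexity.** The lower bounds of Woodworth and Srebro (2016) and Dong et al. (2022) use dimensions that grow with the problem. The closest work to our second term is that of Hannah et al. (2018). They show that SVRG needs $O(n+n\log(1/\epsilon)/\log n)$ queries for smooth, well-conditioned sums, with a matching bound for oblivious linear iterative methods. Peng et al. (2026) prove a lower bound of this form for randomized algorithms under the Polyak–Łojasiewicz condition. A factor of $1/\log n$ is therefore already known for smooth sums with equal costs. Our results give its form for unequal costs and show that, without smoothness, it survives on the line but not in the plane.

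**Search and selection.** Shrinking a search range by a polynomial factor through sampling is a standard idea in selection (Floyd and Rivest, 1975; Kuhn et al., 2007). Sampling differences from an anchor point comes from SVRG (Johnson and Zhang, 2013). Our hard instances encode a hidden string in nested intervals, following Nemirovski and Yudin (1983) and Braun et al. (2017). The argument that a query reveals at most two useful bits in expectation also appears in Garg et al. (2021). What we add is the way the string is distributed among components of different costs.

## 3 Problem Formulation

We minimize $f=\frac1n\sum_i f_i$ over $[-1,1]^d$, where $f_i$ is convex and $G_i$-Lipschitz, with $G_i>0$. Write $h_i=f_i/n$ and $w_i=G_i/n$, so that $f=\sum_i h_i$. The numbers $w_i$ and the costs $c_1\ge\dots\ge c_n>0$ are known.

A query $(i,x)$ costs $c_i$. It returns $h_i(x)$ and a subgradient $g_i(x)$ of norm at most $w_i$, where the selection $g_i$ is part of the instance. Our algorithm on the line ignores function values, so our results there also hold for a gradient-only oracle.

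Let $\mathcal K_d(\epsilon)$ be the infimum of the worst-case expected cost, over randomized algorithms whose output satisfies $\mathbb E[f(\hat x)-\min f]\le\epsilon$ on every instance.

We write $\log=\log_2$, $\log_+=\max\{0,\log\}$, $c(I)=\sum_{i\in I}c_i$ and $\mathcal C=c([n])$. Implied constants are universal unless stated otherwise. Define the *sampling cost*
$$\mathcal S(\epsilon)=\min\Big\{c(A)+\frac1{\epsilon^2}\Big(\sum_{i\in S}w_i\sqrt{c_i}\Big)^2\ :\ [n]=A\sqcup S\sqcup D,\ \ \sum_{i\in D}w_i\le\epsilon\Big\}.$$
Components in $A$ are always used, those in $S$ are sampled, and those in $D$ are dropped. If $w_{\min}>\epsilon$, then $D$ is empty and the squared term is at least $c(S)$. Hence
$$\mathcal S(\epsilon)=\mathcal C\qquad\text{when } w_{\min}>\epsilon. \tag{1}$$

## 4 Cost-Aware Bisection

Ordinary bisection pays $\mathcal C$ per step. Our algorithm groups the components by rank, placing those with $\log j\asymp2^m$ in class $m$. It replaces class $m$ by a sampled table of its derivative and uses that table for $2^m$ steps. It then checks the table at three points, and repeats those steps if the check fails. Appendix A gives the pseudocode.

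### 4.1 Cost Analysis

**Theorem 4.1 (Cost-Aware Bisection).** *Let $d=1$ and $w\ge w_{\max}$. Cost-Aware Bisection returns a point of error at most $\epsilon$ with probability one. Its expected cost is $O\big(\mathcal C+\mathcal R\log_+(w/\epsilon)\big)$.*

The proof is in Appendix B. Subsampling the components once, before the search, replaces $\mathcal C$ by $\mathcal S(\epsilon)$.

**Theorem 4.2 (Upper bound).** *For all costs, Lipschitz constants and $\epsilon>0$,*
$$\mathcal K_1(7\epsilon)=O\Big(\mathcal S(\epsilon)+\mathcal R\log_+\frac{w_{\max}}{\epsilon}\Big).$$

*Proof.* Take a partition attaining $\mathcal S(\epsilon)$ and put $Z=\sum_{i\in S}w_i\sqrt{c_i}$. Drop $D$, together with every $i\in S$ that has $\sqrt{c_i}>Z/\epsilon$. The dropped components satisfy $\sum w_i\le2\epsilon$.

Keep each remaining component independently with probability $p_i$, where $p_i=1$ on $A$ and
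$$p_i=\min\Big\{1,\frac{w_iZ}{\epsilon^2\sqrt{c_i}}\Big\}\quad\text{on }S.$$
Let $\hat f=\sum_{i\text{ kept}}h_i/p_i$. The expected total cost of the kept components is at most $c(A)+Z^2/\epsilon^2=\mathcal S(\epsilon)$. Their value of $\mathcal R$ is at most the original one. If $p_i<1$, then $w_i/p_i=\epsilon^2\sqrt{c_i}/Z\le\epsilon$. Applying Theorem 4.1 to $\hat f$ with $w=\max\{w_{\max},\epsilon\}$ therefore gives the stated cost.

Let $g=\sum_i g_i$ and $\hat g=\sum_{i\text{ kept}}g_i/p_i$. At every $x$, the estimate $\hat g(x)$ has bias at most $2\epsilon$. Its variance is at most $\sum_{p_i<1}w_i^2/p_i\le\epsilon^2$. Thus
$$\mathbb E[f(\hat x)-\min f]\le\epsilon+\int_{-1}^1\mathbb E|\hat g(x)-g(x)|\,dx\le7\epsilon.\qquad\square$$

### 4.2 Comparison with Baselines

**Cost-Aware SGD.** Up to constants, the guarantee of Cost-Aware SGD corresponds to the partition with $A=D=\emptyset$. Subset selection corresponds to $A=\emptyset$.

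Suppose $\sum_iw_i^2\le\epsilon^2$, which for a common $G$ is the condition $n\ge G^2/\epsilon^2$. Then the logarithmic term vanishes. By Cauchy–Schwarz, moving $A$ into $S$ at most doubles the value of a partition. Theorem 4.3 below therefore shows that Cost-Aware SGD with subset selection is optimal in this range, up to constants in cost and accuracy.

**Equal costs.** For $c_i=1$, $G_i=G$ and $\epsilon\le G/2$, our bound has order
$$\min\Big\{n,\frac{G^2}{\epsilon^2}\Big\}+\frac{n}{\log(n+1)}\log_+\frac{G}{n\epsilon}.$$
At $\epsilon=G/n^k$ with fixed $k\ge1$, this is $O(n)$. Bisection costs $\Theta(n\log n)$, and the SGD guarantee is $\Theta(n^{2k})$.

**Heavy-tailed costs.** For $c_j=1/j$, we have $\mathcal C\asymp\log n$ and $\mathcal R\asymp\log\log n$. Applying the equal-cost rate to the $k$ most expensive components gives a lower bound of order only $kc_k/\log(k+1)\le1$ per bit. A tight lower bound must use many cost scales at once.

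### 4.3 Lower Bound

**Theorem 4.3 (Lower bound).** *For all costs, Lipschitz constants and $\epsilon>0$,*
$$\mathcal K_1(\epsilon/144)=\Omega\Big(\mathcal S(\epsilon)+\mathcal R\log_+\frac{w_{\min}}{\epsilon}\Big).$$

For a common Lipschitz constant, this matches Theorem 4.2 at every $\epsilon$. For arbitrary Lipschitz constants, it matches when $\epsilon\ge w_{\max}$ or $\epsilon\le w_{\min}^2/w_{\max}$.

The proof is in Appendix C. For the second term, component $j$ receives a share $(j+1)^{-O(1)}$ of the curvature. This lets it influence a digit of the minimizer through a bump that is visible only to queries within $O(\log(j+1))$ digits of that precision. Different classes control interleaved digits, so their costs add. Each hard component is infinitely differentiable and has condition number at most $3$.

## 5 Cost-Aware Learning in the Plane

In two dimensions, a bump can be hidden in a small cap of a parabola shared by all components. Any component may hold the next digit, and the algorithm has to find out which one does.

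**Theorem 5.1 (No discount in the plane).** *For every $d\ge2$ and all costs, Lipschitz constants and $\epsilon>0$,*
$$\mathcal K_d(\epsilon/144)=\Omega\Big(\mathcal S(\epsilon)+\mathcal C\log_+\frac{w_{\min}}{\epsilon}\Big).$$

The proof is in Appendix D.

**Corollary 5.2 (The price of a bit).** *Let $G_i=G$ and $\epsilon\le G/(144n)^2$. Then*
$$\mathcal K_1(\epsilon)=\Theta\Big(\log\frac G\epsilon\cdot\sum_j\frac{c_j}{\log(j+1)}\Big),\qquad \mathcal K_d(\epsilon)=\Theta_d\Big(\log\frac G\epsilon\cdot\sum_jc_j\Big)\quad(d\ge2).$$

*Proof.* The lower bounds follow from Theorems 4.3 and 5.1, since $G/(144n\epsilon)\ge\sqrt{G/\epsilon}$. For the upper bound on the line, use Theorem 4.1 and $\mathcal C\le\mathcal R\log(n+1)$.

For $d\ge2$, use the center-of-gravity method. After $t$ evaluations of a convex function with values in $[-B,B]$, its error is at most $2B(1-1/e)^{t/d}$ (Bubeck, 2015, Theorem 2.1). Apply this to $f-f(0)$ with $B=G\sqrt d$. Each evaluation costs $\mathcal C$. $\square$

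## 6 Conclusion

On the line, the square-root rule governs the cost of averaging the components, while the ranks of the costs govern the cost of further precision. From dimension two onward, further precision costs a constant fraction of a full pass per bit.

**Future Directions.** For unequal Lipschitz constants, our bounds on the line need not match when $w_{\min}^2/w_{\max}<\epsilon<w_{\max}$. In the plane, we have matched the lower bound only at high accuracy. The constants in our algorithm are very large, and a practical version would need a more economical table construction.

## A Algorithms

Let $N_m=2^{2^m}$. Note that $N_{m+1}=N_m^2$ and $N_m\ge2^{m+1}$. Partition $[n]$ into the classes
$$I_1=\{j:j<N_1^{32}\},\qquad I_m=\{j:N_m^{16}\le j<N_m^{32}\}\quad(m\ge2).$$
Each function $g^{(m)}=\sum_{i\in I_m}g_i$ is nondecreasing.

A *state* $s=(a,b,z,\rho)$ consists of an interval $[a,b]$, an anchor $z\in[-1,1]$ and a slope scale $\rho>0$. The anchor may lie outside $[a,b]$. The level-$m$ grid of $s$ is
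$$P_m(s)=\{z\}\cup\{a+(b-a)k/N_m:0\le k\le N_m\}.$$
Given $m$ and $s$, define the clipped class derivative
$$\tilde g(x)=g^{(m)}(z)+\operatorname{clip}_{[-7\rho,\,7\rho]}\big(g^{(m)}(x)-g^{(m)}(z)\big).$$

**Algorithm 1: Search$(m,\gamma,s)$.** The input $\gamma$ is a known nondecreasing function on $P_m(s)$.

If $m=0$, put $x=(a+b)/2$, make one of the following updates, and return the state.

- If $\gamma(x)>\rho$, set $b\leftarrow x$.
- If $\gamma(x)<-\rho$, set $a\leftarrow x$.
- Otherwise, set $z\leftarrow x$ and $\rho\leftarrow\rho/2$.

If $m\ge1$, put $N=N_m$. The call is *idle* if $N^{35}w\le\rho$. One *attempt* consists of three steps.

1. If the call is idle, set $\tau=0$. Otherwise, build a table $\tau$ by Lemma B.1.
2. Compute $s'=\text{Search}(m-1,\gamma+\tau,s)$ and then $s''=\text{Search}(m-1,\gamma+\tau,s')$.
3. If the call is idle, return $s''$. Otherwise, query all of $I_m$ at $a'',b'',z''$. If $|\tau-\tilde g|\le2^{-m-2}\rho/N$ at these three points, return $s''$. If not, begin a new attempt from $s$.

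By induction, a level-$m$ call returns the result of $2^m$ updates. It therefore divides $\rho(b-a)$ by exactly $N_m$, and $\rho''\ge\rho/N_m$. Since $N_m=N_{m-1}^2$, the grids of both subcalls lie in $P_m(s)$.

**Algorithm 2: Cost-Aware Bisection.** Choose $M\ge1$ such that $n<N_M^{32}$ and $\rho_0:=N_M\epsilon/6\ge nw$. Compute $(a,b,z,\rho)=\text{Search}(M,0,(-1,1,0,\rho_0))$. Output the projection of $z$ onto $[a,b]$.

## B Proofs for the Upper Bound

### B.1 Building a table

**Lemma B.1.** *Let $m\ge1$ and $N=N_m$. One can construct a nondecreasing function $\tau$ on $P_m(s)$, with $\tau(z)=g^{(m)}(z)$, such that*
$$\mathbb P\Big(\max_{P_m(s)}|\tau-\tilde g|\le2^{-m-2}\rho/N\Big)\ge1-2^{-m-1}.$$
*The construction uses $O(1)$ queries to each member of $I_m$ and $O(N^{15})$ further queries within $I_m$.*

*Proof.* Query all of $I_m$ at $z$. We treat the grid points $x\ge z$; the other side is symmetric. Put
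$$H=7\rho,\qquad e_i(x)=\min\{H,g_i(x)-g_i(z)\},\qquad E=\sum_{i\in I_m}e_i.$$
The $e_i$ are nonnegative and nondecreasing, and $\tilde g=g^{(m)}(z)+\min\{H,E\}$.

Start with $v=\max P_m(s)$ and proceed in rounds. In each round, query all of $I_m$ at $v$ to obtain $V=E(v)$. If $V=0$, put $\hat E=0$. Otherwise, draw $N^{14}$ independent indices with probabilities $e_i(v)/V$, and query them at all grid points in $(z,v]$. Let $\hat E(x)$ be the sample mean of $Ve_i(x)/e_i(v)$.

The function $\hat E$ is nondecreasing and vanishes at $z$. It is an unbiased estimate of $E$, with summands in $[0,V]$. By Hoeffding's inequality, at each grid point in $(z,v]$,
$$\mathbb P\big(|\hat E(x)-E(x)|>V/N^6\big)\le2e^{-2N^2}. \tag{2}$$

If $V\le N^2H$, stop. Set $\tau=g^{(m)}(z)+\min\{H,\hat E\}$ up to $v$, and $\tau=g^{(m)}(z)+H$ beyond $v$. Otherwise, move $v$ to the last grid point in $[z,v]$ where $\hat E\le2V/N^2$, and begin another round. If 31 rounds pass without stopping, set $\tau=g^{(m)}(z)$ on this side. In every case $\tau$ is nondecreasing and exact at $z$, and the query bounds hold.

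Over both sides, the probability that any deviation in (2) occurs is at most $124(N+1)e^{-2N^2}\le1/N\le2^{-m-1}$. Suppose none occurs. Each point discarded when $v$ moves has $E\ge V/N^2>H$, so its table value is exact. The new value of $V$ is at most $3V/N^2\le V/N$.

Initially $V\le N^{32}H$, so the procedure stops within 31 rounds. Its error is then at most $H/N^4$. This is at most $2^{-m-2}\rho/N$, because $7\cdot2^{m+2}\le14N\le N^3$. $\square$

### B.2 Correctness of the search

**Lemma B.2.** *Consider Search$(m,\gamma,s)$. Put $\Gamma=\gamma+\sum_{k=1}^mg^{(k)}$ and $\lambda_m=\sum_{k=1}^m2^{-k-2}<1/4$. If $|\Gamma(z)|\le(3+2^{-m})\rho$, then the returned state $s''$ satisfies:*

1. *$a''=a$, or $\Gamma(a'')\le-(1-\lambda_m)\rho''$;*
2. *$b''=b$, or $\Gamma(b'')\ge(1-\lambda_m)\rho''$;*
3. *$(z'',\rho'')=(z,\rho)$, or $|\Gamma(z'')|\le(2+\lambda_m)\rho''$.*

*Proof.* For $m=0$, this is the update rule. For $m\ge1$, consider the accepted attempt and let $\hat\Gamma=\Gamma-g^{(m)}+\tau$. If the call is not idle, then $\hat\Gamma(z)=\Gamma(z)$. If it is idle, then throughout the grid
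$$|\hat\Gamma-\Gamma|\le N^{32}w\le\rho/N^3\le2^{-m-2}\rho''. \tag{3}$$

In both cases $|\hat\Gamma(z)|\le(3+2^{-(m-1)})\rho$, so the induction hypothesis applies to the first subcall. Its third conclusion supplies the hypothesis for the second subcall. Since the slope scale never increases, $s''$ satisfies all three conclusions, relative to $s$, for $\hat\Gamma$ and $\lambda_{m-1}$. For an idle call, (3) finishes the proof.

Otherwise, the acceptance test gives the three conclusions for $\tilde\Gamma=\Gamma-g^{(m)}+\tilde g$ and $\lambda_m$. It remains to remove the clipping. Suppose $\tilde\Gamma(x)\ne\Gamma(x)$. If $x>z$, then monotonicity of $\Gamma-g^{(m)}$ gives
$$\Gamma(x)\ge\tilde\Gamma(x)\ge\Gamma(z)+7\rho\ge3\rho.$$
At such a point, only the second of the three inequalities can hold for $\tilde\Gamma$, and it then holds for $\Gamma$. The case $x<z$ is symmetric. $\square$

### B.3 Proof of Theorem 4.1

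**Error.** In the top call, $\Gamma=g=\sum_ig_i$ and $|g(0)|\le\rho_0$. By Lemma B.2, the final state has $a=-1$ or $g(a)<0$, and it has $b=1$ or $g(b)>0$. Thus $[a,b]$ contains a minimizer.

The lemma also gives $|g(z)|\le3\rho$. If $z>b$, then $0<g(b)\le g(z)$, and the case $z<a$ is symmetric. Hence the output satisfies $|g(\hat x)|\le3\rho$. Its error is at most $3\rho(b-a)=6\rho_0/N_M=\epsilon$.

**Cost.** Put $L=\log_+(w/\epsilon)$. Assign a level-$m$ call to the *slot* $(m,r)$, where its input satisfies $\rho(b-a)=2^r\epsilon/3$. The integer $r$ is a positive multiple of $2^m$. Since $\rho\ge2^r\epsilon/6$, a non-idle call has $r<L+35\cdot2^m+3$. At most $37+L/2^m$ slots of level $m$ can therefore contain queries.

Each slot below the top has one parent slot, and each attempt in the parent makes one call in it. By Lemma B.1, a level-$m$ attempt is accepted with conditional probability at least $1-2^{-m-1}$. The expected number of attempts in any slot is thus at most
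$$\prod_{k\ge1}(1-2^{-k-1})^{-1}\le2.$$
In particular, the algorithm terminates almost surely.

Excluding its subcalls, an attempt costs $O\big(c(I_m)+N_m^{15}\max_{j\in I_m}c_j\big)$, and nothing if $I_m$ is empty. For $m=1$, this is $O(c(I_1))$. For a nonempty class with $m\ge2$, the ordering of the costs gives $\max_{j\in I_m}c_j\le N_m^{-16}\sum_{k\le m}c(I_k)$. The total expected cost is therefore at most a constant times
$$\sum_{m\ge1}\Big(1+\frac L{2^m}\Big)\Big(c(I_m)+\frac1{N_m}\sum_{k\le m}c(I_k)\Big)=O\Big(\sum_{k\ge1}\Big(1+\frac L{2^k}\Big)c(I_k)\Big).$$
Every $j\in I_k$ has $\log(j+1)\le32\cdot2^k$, so this is $O(\mathcal C+L\mathcal R)$. $\square$

## C Lower Bound on the Line

### C.1 The sampling term

**Lemma C.1.** *For every $d\ge1$, $\ \mathcal K_d(\epsilon/144)\ge\mathcal S(\epsilon)/146$.*

*Proof.* It suffices to treat $d=1$. Suppose an algorithm has expected error at most $\delta=\epsilon/144$ and expected cost at most $K>0$. Define
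$$\theta_i=\min\{1,\sqrt{c_i/(2K)}\},\qquad a_i=\min\{w_i,2\delta\theta_i\},\qquad W=\sum_ia_i\theta_i.$$

**Step 1: Bounding $W$.** Draw a fair sign $\sigma$. Given $\sigma$, draw independent $b_i\in\{\pm a_i\}$ with $\mathbb P(b_i=\sigma a_i)=\frac12+\frac{\theta_i}4$. Put $h_i(x)=b_ix$ and $b=\sum_ib_i$.

The KL divergence between the two laws of $b_i$ is $\frac{\theta_i}2\ln\frac{2+\theta_i}{2-\theta_i}\le\theta_i^2$. Only the first query to a component is informative. By the chain rule, the divergence between the two transcript laws is at most
$$\sum_i\mathbb P(i\text{ is queried}\mid\sigma=1)\,\frac{c_i}{2K}\le\frac12.$$
Pinsker's inequality bounds their total variation distance by $1/2$. Hence $\mathbb P(\sigma\hat x\ge0)\ge1/4$.

The variable $\sigma b$ has mean $W/2$ and variance at most $\sum_ia_i^2\le2\delta W$. Chebyshev's inequality gives $\mathbb P(\sigma b<W/4)\le32\delta/W$. When $\sigma\hat x\ge0$ and $\sigma b\ge W/4$, the error is at least $W/4$. Thus $\delta\ge W/16-8\delta$, that is, $W\le\epsilon$.

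**Step 2: Constructing a partition.** Let $A=\{i:w_i>2\delta\theta_i\}$. We claim that $c_i<2K$ on $A$. Otherwise, some $i$ has $c_i\ge2K$ and $w_i>2\delta$. Take $h_i(x)=\pm w_ix$ with a fair sign, and set the other components to zero. With probability at least $1/2$, the algorithm never queries $i$. Its expected error is then at least $w_i/2>\delta$, a contradiction.

Consequently $\delta c(A)/K=\sum_{i\in A}a_i\theta_i\le\epsilon$, so $c(A)\le144K$. Let $S=\{i\notin A:c_i<2K\}$, and let $D$ contain the rest. From $W\le\epsilon$ we get $\sum_Sw_i\sqrt{c_i}\le\epsilon\sqrt{2K}$ and $\sum_Dw_i\le\epsilon$. Hence $\mathcal S(\epsilon)\le146K$. $\square$

### C.2 The rank term

Fix a $C^\infty$ function $\psi$ with $\psi(y)=y$ for $|y|\le1/2$ and $\psi(y)=0$ for $|y|\ge3/4$. Let $\Lambda=\max\{1,\|\psi''\|_\infty\}$ and $q=1/(32\Lambda)$.

Consider the binary tree of strings $u\in\{\pm1\}^t$ with $0\le t\le T$. For a node of depth $t=|u|$, put
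$$x_u=\sum_{s=1}^tu_sq^s,\qquad B_u=(x_u-q^t,\ x_u+q^t).$$
The intervals of its two children are disjoint and lie in the middle half of $B_u$. The nodes whose intervals contain a given point therefore form a chain.

**Lemma C.2.** *Let $w=w_{\min}$, and let $T\ge1$ be an integer with $wq^{2T}\ge16\epsilon$. There is a distribution of instances under which every algorithm with expected error at most $\epsilon$ satisfies*
$$\mathbb E[Q_j]\ge\frac{T}{16\log(j+1)}-2\qquad\text{for every }j,$$
*where $Q_j$ is the number of queries to component $j$.*

*Proof.* **Step 1: Assigning digits to classes.** Let
$$J_m=\{j\in[n]:2^m\le\log(j+1)<2^{m+1}\}.$$
The nonempty classes are $J_0,\dots,J_M$, with sizes $n_m<4^{2^m}$. For $j\in J_m$, take $v_j$ proportional to $2^{-m-1}/n_m$, normalized so that $\sum_jv_j=1$. Then $v_j\ge2^{-m-1}4^{-2^m}\ge8^{-2^m}$.

Assign position $s\in[T]$ to the class $m(s)$, the largest $m\le M$ such that $2^m$ divides $s$. Class $m$ receives all odd multiples of $2^m$, so it receives $k_m\ge T/2^{m+1}-1/2$ positions.

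An *$m$-node* is a node of depth $s-2^m$ with $m(s)=m$. It will store a proposed value for digit $s$. Positions of class $m$ are at least $2^m$ apart, so every deeper $m$-node has depth at least $s$.

**Step 2: The hard instance.** Put $r_m=\lfloor(n_m-1)/2\rfloor$. Independently for each $m$ and each $m$-node $u$, draw $(z_j(u))_{j\in J_m}$ uniformly from the binary strings with $r_m$ or $r_m+1$ ones. Set
$$\zeta_j(u)=2z_j(u)-\frac{2r_m+1}{n_m}.$$
Then $|\zeta_j(u)|\le2$, and the stored digit $\sum_{j\in J_m}\zeta_j(u)$ is $\pm1$.

Let $\psi_u(x)=q^{2|u|}\psi\big((x-x_u)/q^{|u|}\big)$. For $j\in J_m$, define
$$h_j(x)=w\Big(\frac{v_jx^2}2-q^{2^m}\sum_{m\text{-nodes }u}\zeta_j(u)\psi_u(x)\Big).$$

The function $\psi_u''$ vanishes outside $B_u$ and on its middle half. At any point, at most one $\psi_u''$ is therefore nonzero, and
$$|h_j''-wv_j|\le2w\Lambda q^{2^m}\le wv_j/2.$$
Thus $h_j$ is convex with condition number at most $3$, and $f''\ge w/2$. Since $h_j'(\pm1)=\pm wv_j$, each $h_j$ is $w$-Lipschitz.

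**Step 3: Locating the minimizer.** Define a leaf $u^*$ recursively. Its digit $u^*_s$ is the digit that class $m(s)$ stores at the prefix of $u^*$ of length $s-2^{m(s)}$.

At $x^*=x_{u^*}$, only proper prefixes $u$ of $u^*$ contribute to the sums, and $\psi_u'(x^*)=q^{|u|}$. Hence
$$f'(x^*)=w\Big(x^*-\sum_{s=1}^Tu^*_sq^s\Big)=0.$$
Outside $B_{u^*}$, the error is at least $wq^{2T}/4\ge4\epsilon$. The success event $\{\hat x\in B_{u^*}\}$ therefore has probability at least $3/4$.

**Step 4: Pivotal nodes.** Fix $j\in J_m$. Call an $m$-node *pivotal* if the other bits of class $m$ at that node contain exactly $r_m$ ones. This has probability
$$\frac{2\binom{n_m-1}{r_m}}{\binom{n_m-1}{r_m-1}+2\binom{n_m-1}{r_m}+\binom{n_m-1}{r_m+1}}\ge\frac12,$$
because $\binom{n_m-1}{r_m}$ is a largest coefficient in its row.

The prefix of $u^*$ of length $t$ is determined by bits stored at depths below $t$. It is thus independent of the bits stored at depth $t$. If $\Pi$ counts the pivotal prefixes of $u^*$, then $\Pi\le k_m$ and $\mathbb E\Pi\ge k_m/2$.

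**Step 5: Progress per query.** Condition on the algorithm's randomness and on all bits of components other than $j$. At nonpivotal nodes, $z_j(u)$ is now determined. At pivotal nodes, these bits are independent and fair, and the stored digit is $2z_j(u)-1$.

Say that a query $(j,x)$ *exposes* the pivotal nodes with $x\in B_u$. Their bits determine its answer. Given all exposures so far, the unexposed bits remain independent and fair. Treat the output as one additional query to $j$.

Suppose a query newly exposes $u^1,u^2,\dots$, in order of depth. By Step 1, the digits stored at $u^1,\dots,u^{k-1}$ refer to positions within $u^k$. For $u^k$ to be a prefix of $u^*$, all these digits must agree with $u^k$. This has conditional probability at most $2^{-(k-1)}$. Each query therefore exposes at most two new pivotal prefixes of $u^*$ in expectation.

On success, all $\Pi$ pivotal prefixes have been exposed. Hence
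$$2(\mathbb EQ_j+1)\ge\mathbb E[\Pi\,\mathbf 1_{\rm success}]\ge\frac{k_m}2-\frac{k_m}4.$$
It follows that $\mathbb EQ_j\ge T/2^{m+4}-2$. Finally, $2^m\le\log(j+1)$. $\square$

### C.3 Proof of Theorem 4.3

If $w_{\min}\le\epsilon$, Lemma C.1 suffices. Otherwise, that lemma and (1) give $\mathcal C=\mathcal S(\epsilon)\le146\,\mathcal K_1(\epsilon/144)$.

Take the largest $T$ allowed in Lemma C.2. Weighting its inequalities by $c_j$ gives $\mathcal K_1(\epsilon)\ge T\mathcal R/16-2\mathcal C$. Since $\mathcal R\le\mathcal C$ and $\log(w_{\min}/\epsilon)=O(T+1)$,
$$\mathcal R\log(w_{\min}/\epsilon)=O\big(\mathcal K_1(\epsilon)+\mathcal C\big)=O\big(\mathcal K_1(\epsilon/144)\big).$$
If no $T\ge1$ is allowed, the logarithm is bounded and the same conclusion holds. $\square$

## D Lower Bound in the Plane

We prove Theorem 5.1 using two coordinates $(x,y)$ and ignoring any others. Keep the tree of Appendix C.2. Let $w=w_{\min}$, and let $T\ge1$ be an integer with $w(q^2/2)^T\ge16\epsilon$. We show that
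$$\mathcal K_d(\epsilon)\ge\frac{\mathcal C}{8}\Big(\frac{3T}4-\frac12\Big). \tag{4}$$
The theorem then follows as in Appendix C.3.

**Step 1: The hard instance.** Give each internal node $u$ a fair sign $\sigma_u$ and an *owner* $o_u$, with $\mathbb P(o_u=j)=c_j/\mathcal C$. All these variables are independent. For $t=|u|$, put
$$\alpha_u=2^{-t-1},\qquad\beta_u(x)=9q^{2t+2}-(x-x_u+\sigma_uq^{t+1})^2.$$
The set $\{\beta_u\ge0\}$ is a compact subset of $B_u$. It contains the interval of the child $u\sigma_u$.

Write $p=x^2-y$ and $p_\pm=\max\{\pm p,0\}$. Define
$$\phi_j=p_++\sum_{u:\,o_u=j}\alpha_u(\beta_u-p_-)_+,\qquad h_j=\frac w4\Big(\phi_j+\frac yn\Big).$$

To verify convexity, we use the identity
$$\phi_j=\max_{U,\lambda}\Big\{\lambda p+\sum_{u\in U}\alpha_u(p+\beta_u)\Big\}.$$
Here $U$ ranges over chains of nodes owned by $j$, including the empty chain, and $0\le\lambda\le1-\sum_{u\in U}\alpha_u$. When $p\ge0$, the maximum takes the largest $\lambda$ and the owned nodes with $\beta_u>0$. When $p<0$, it takes $\lambda=0$ and the owned nodes with $p+\beta_u>0$. Both sets are chains, which proves the identity.

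The function $p$ is convex and each $p+\beta_u$ is affine. Their gradients have norm at most $\sqrt5$ on the square. Thus $h_j$ is convex and $w$-Lipschitz there.

Let the oracle return the minimum-norm subgradient of $h_j$, viewed as a function on $\mathbb R^2$. Its answer at $(x,y)$ depends only on which nodes with $x\in B_u$ are owned by $j$, and on the signs of those nodes.

**Step 2: Locating the minimizer.** Let $u^*$ be the leaf reached by following the signs from the root, and put $x^*=x_{u^*}$. The weights $\alpha_u$ sum to at most one on a chain, so
$$\frac4wf(x,y)\ \ge\ x^2+p_-+\sum_u\alpha_u(\beta_u-p_-)_+\ \ge\ x^2+\sum_u\alpha_u(\beta_u)_+\ \ge\ x^2+\sum_{u\prec u^*}\alpha_u\beta_u.$$
Here $u\prec u^*$ means that $u$ is a proper prefix of $u^*$. Equality holds throughout at $(x^*,(x^*)^2)$.

For $\xi=x-x_u$ and $\eta=\sigma_uq^{t+1}$, we have
$$2^{-t}\xi^2-2^{-t-1}(\xi+\eta)^2=2^{-t-1}(\xi-\eta)^2-2^{-t}\eta^2.$$
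Applying this along the path shows that $x^2+\sum_{u\prec u^*}\alpha_u\beta_u$ equals $2^{-T}(x-x^*)^2$ plus a constant. The error is therefore at least $\frac w4(q^2/2)^T\ge4\epsilon$ whenever $x\notin B_{u^*}$. Call the output a success if its first coordinate lies in $B_{u^*}$. Success has probability at least $3/4$.

**Step 3: Progress per unit cost.** Fix the algorithm's randomness. Let $O_u$ be the set of components queried so far at points with $x\in B_u$. Declare $u$ *open* once $o_u\in O_u$ or $c(O_u)\ge\mathcal C/2$, and then disclose $(o_u,\sigma_u)$.

This history determines all oracle answers. Given it, the variables at closed nodes remain independent. Their signs are fair, and each owner is conditioned only to lie outside $O_u$.

Put $\pi_u=1$ at open nodes and $\pi_u=2c(O_u)/\mathcal C$ at closed nodes. Let $Y=\sum_{u\prec u^*}\pi_u$, which is initially zero.

Consider a query to $j$, and list the closed nodes whose intervals contain its first coordinate, in order of depth. At each such node, $\pi_u$ increases by at most $\mathbf 1\{o_u=j\}+2c_j/\mathcal C$. The conditional mean of this quantity is at most $4c_j/\mathcal C$.

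The $k$-th listed node is a prefix of $u^*$ with conditional probability at most $2^{-(k-1)}$. That event depends only on the signs of its ancestors, so it is conditionally independent of its owner. The expected increase of $Y$ is thus at most $8c_j/\mathcal C$. At termination,
$$\mathbb EY\le8\,\mathbb E[\text{cost}]/\mathcal C.$$

**Step 4: Progress needed for success.** Suppose the first coordinate of the output lies in the interval of a leaf with $k$ closed proper prefixes. Its conditional success probability is at most $2^{-k}$. Since $k2^{-k}\le1/2$, we have $\mathbb E[k\,\mathbf 1_{\rm success}]\le1/2$.

On success, $Y\ge T-k$. Hence $\mathbb EY\ge3T/4-1/2$, which together with Step 3 proves (4). $\square$
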